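\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtcolorbox{statementbox}[1]{colframe=black,colback=black!5,boxrule=0.9pt,
  title={#1},fonttitle=\bfseries}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Nb}{\mathcal{N}(i)}

\begin{document}

\title{A Short Proof of Subspace Identifiability under Pairwise Modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Subspace Identifiability under Pairwise Modalities}
\institute{}
\maketitle

\begin{abstract}
Multimodal data often come as separate collections of pairs, with no sample
showing all modalities at once. Li et al.\ (2026) showed that, under a collective
rank condition, such pairs determine the shared latent block of a modality up to
an invertible map. We give a short proof of their theorem. Fixing one observation
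in each neighboring modality pins down the shared block, so the estimated level
sets lie inside the true ones. The two have the same dimension and therefore
coincide. The proof needs no coupling of the models, no Jacobian calculation for
the change of variables between them, and no inverse function theorem. It also
produces the global inverse, which the original argument establishes only locally.
When both models share coordinates directly, the rank condition reduces to a
covering condition and the shared block can be read off from the neighbors.
\end{abstract}

\section{Introduction}

Multimodal language models combine text with images, sound, geometry and touch.
Samples aligned across all these modalities are scarce, while aligned pairs are
common. Li et al.~\cite{li2026} support training on pairs with an identifiability
theorem: if the neighbors of a modality jointly respond to every direction of its
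shared latent block, then an invertible model that fits the pairs recovers that
block.

Their proof couples the true and estimated models, differentiates the resulting
identity, shows that one block of a Jacobian vanishes and that another is
nonsingular, and applies the inverse function theorem. Yet the conclusion says
only that two encoders divide the observations into the same classes. We
therefore ask:
\begin{center}
\textit{Can we see directly from the observed pairs}\\
\textit{that the two encoders have the same level sets?}
\end{center}
We can, by holding the neighbors' \emph{observations} fixed. Their remaining
latent variables then become constants, and we are left with a single system of
equations whose only unknown is the shared block.

Our contributions are as follows.
\begin{itemize}[topsep=2pt,itemsep=2pt]
\item We prove Theorem~1 of~\cite{li2026} from one isolated solution and one
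dimension count. The whole proof is Appendix~\ref{app:proof}.
\item We obtain the identifying map and its inverse by the same step, which
settles global invertibility.
\item For directly shared coordinates, we give a variant that needs neither
isolated solutions nor connected supports (Appendix~\ref{app:coordinates}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Multimodal Representation Learning.}
Block identifiability of the content common to two views was proved by von
K\"ugelgen et al.~\cite{vonkugelgen2021} and Lyu et al.~\cite{lyu2022}. Yao et
al.~\cite{yao2024} identify the factors common to a set of partially overlapping
views, and identify unions of such blocks under an independence condition.
Benhamza et al.~\cite{benhamza2026} treat partial sharing under properness and
conditional independence assumptions. These results concern factors that each of
the relevant views contains in full.

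\smallskip
\noindent\textbf{Causal Representation Learning.}
Kong et al.~\cite{kong2023} identify the information shared by the masked and
visible parts of an image. Sun et al.~\cite[Theorem~4.2]{sun2025} identify the
latent block of one modality under a Jacobian rank condition on all the others,
observed jointly. The closest work is that of Li et al.~\cite{li2026}, who
distribute this condition over separately observed pairs; theirs is the only proof
of the pairwise statement that we know. We take the model and the theorem from
them, together with the observation that a neighbor's remaining latents can be
recovered from that neighbor alone. The underlying principle, that other
modalities cannot see the private block, is explicit in both
\cite{sun2025} and~\cite{li2026}. Our contribution is a more direct use of it.

\smallskip
\noindent\textbf{Common Information.}
The idea of finding shared structure by asking which pairs can occur, regardless
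of their probabilities, goes back to G\'acs and K\"orner~\cite{gacs1973}. See
Karakasis and Saad~\cite{karakasis2026} for its relation to multi-view learning.
Our use of common partners follows this idea.

\section{Theory}

\subsection{Generative Model and Problem Setup}
We work in the setting of~\cite[Section~3]{li2026}, with shorter notation.

\subsubsection{Data Generating Process.}
Modality $m\in[M]$ is generated as $x^{(m)}=g_m(z^{(m)})$, where
$z^{(m)}=(z_c^{(m)},z_s^{(m)})$ consists of a shared block and a private block.
Shared factors may be causally related and may occur in several modalities.
Theorem~1 uses neither the causal mechanisms nor any independence.

\subsubsection{Pairwise Observations and Modeling.}
Fix a target modality $i$, and let $\Nb\neq\emptyset$ be the set of modalities
observed in pairs with it. Write $c=z_c^{(i)}\in\R^{d_c}$ and
$s=z_s^{(i)}\in\R^{d_s}$. For $j\in\Nb$, let $u_j$ be the subvector of $z^{(j)}$
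needed besides $c$ to generate $x^{(j)}$, denoted
$\tilde z^{(j)}_{\setminus i}$ in~\cite{li2026}. Then
\begin{equation}\label{eq:model}
x^{(i)}=g_i(c,s),\qquad x^{(j)}=g_{j\leftarrow i}(c,u_j).
\end{equation}
Let $g_{ij}$ be the joint map $(c,s,u_j)\mapsto(x^{(i)},x^{(j)})$.

\subsubsection{Identifiability.}
An estimated model is a second model of the form~\eqref{eq:model}, with the same
$d_c$ and $d_s$. We mark its variables and maps with hats. The shared block is
\emph{identified} if the codes that the two models assign to the same observation
satisfy $\hat c=h(c)$ for an invertible map $h$.

\subsubsection{Example (Two Complementary Neighbors).}
Let an image be $g_1(c_1,c_2,s)$, a caption $g_2(c_1,u_2)$ and a touch reading
$g_3(c_2,u_3)$. One caption fixes $c_1$ and one touch reading fixes $c_2$. All
images compatible with both have the same shared block, even though captions and
touch readings are never recorded together.

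\subsection{Block Identifiability}

\subsubsection{Notation.}
Each latent vector ranges over an open subset of a Euclidean space, for instance
the whole space, on which its law has full support. We write $\X$, $\X_j$ and
$\X_{ij}$ for the observation manifolds (the data supports) of $x^{(i)}$,
$x^{(j)}$ and their pair. We call $y$ a \emph{partner} of $x$ in modality $j$ if
$(x,y)\in\X_{ij}$. Finally,
$A_{j\leftarrow i}=\partial g_{j\leftarrow i}/\partial c$.

\begin{statementbox}{Assumption 1 (Subspace Identifiability Conditions)}
\begin{enumerate}[label=(A\arabic*),leftmargin=2.6em,itemsep=3pt]
\item \textbf{Smoothness \& Invertibility:} The single-modality generators and the
joint maps $g_{ij}$ are diffeomorphisms onto their observation manifolds.
\item \textbf{Linear Independence:} At all latent values $(c,u_j)$, $j\in\Nb$,
some matrices $L_{ij}$ satisfy
\[
\sum_{j\in\Nb}L_{ij}\,A_{j\leftarrow i}(c,u_j)=I_{d_c}.
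\]
\end{enumerate}
\end{statementbox}

\subsubsection{Remark 1.}
These are the conditions of~\cite{li2026}, read as in the proof given there. In
particular, (A1) applies to modality $j$, so the subvector $u_j$ of
$g_j^{-1}(x^{(j)})$ is a smooth function $r_j(x^{(j)})$. Also, two models with the
same pairwise distributions have the same observation manifolds. (Null sets make
no difference; see Q2 in Appendix~\ref{app:discussion}.) Inverting $g_i$ and
$\hat g_i$, we regard $(c,s)$ and $(\hat c,\hat s)$ as two coordinate systems on
$\X$. The true model~\eqref{eq:model} then reads
\begin{equation}\label{eq:pair}
g_{j\leftarrow i}\bigl(c(x),r_j(y)\bigr)=y
\qquad\text{for all }(x,y)\in\X_{ij}.
\end{equation}
We call the level sets of $c$ \emph{true fibers} and those of $\hat c$
\emph{estimated fibers}. Both are $d_s$-dimensional submanifolds of $\X$. For
Euclidean latent spaces, each is a copy of $\R^{d_s}$.

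\begin{statementbox}{Theorem 1 (Subspace Identifiability; Li et al.)}
Let the true model satisfy (A1) and (A2), and let the estimated maps $\hat g_i$
and $\hat g_{ij}$ satisfy (A1). Suppose that the two models give the same
distribution to $(x^{(i)},x^{(j)})$ for every $j\in\Nb$. Then
\[
\hat c=h(c)\quad\text{for a diffeomorphism }h.
\]
This holds on all of $\X$ for Euclidean latent spaces, and more generally whenever
the fibers are connected. For arbitrary open latent supports, it holds near every
point of $\X$.
\end{statementbox}

\subsubsection{Proof Intuition.}
Choose one partner of $x$ in each neighboring modality. According to the estimated
model, $x$ keeps these partners as it moves along its estimated fiber. According
to the true model, $x$ cannot keep them if its shared block moves. So the
estimated fiber runs inside the true fiber, and it fills the true fiber because
their dimensions agree. Appendix~\ref{app:proof} gives the proof.

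\section{Conclusion}

Pairwise subspace identifiability follows from comparing level sets while one
observation per neighbor is held fixed. This comparison yields the identifying map
together with its inverse. \textbf{Limitations.} Like the original, the result
concerns exact population distributions and known block dimensions. We do not
revisit the component-wise result or the experiments of~\cite{li2026}.

\appendix

\section{Proof and Discussions}

\subsection{Proof of Block Identifiability}\label{app:proof}

\begin{proof}[of Theorem 1]
Fix $x\in\X$, and let $F$ and $\hat F$ be the true and estimated fibers through
$x$. For each $j\in\Nb$, let the estimated model generate one partner $y_j$ of
$x$.

Let $x'\in\hat F$ be close to $x$. It differs from $x$ only in $\hat s$, which is
not an argument of $\hat g_{j\leftarrow i}$, so each $y_j$ is also a partner of
$x'$. By~\eqref{eq:pair}, both $c(x)$ and $c(x')$ solve the system
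\begin{equation}\label{eq:system}
g_{j\leftarrow i}\bigl(a,r_j(y_j)\bigr)=y_j,\qquad j\in\Nb,
\end{equation}
in the unknown $a$. The solution $c(x)$ is isolated: adding a small $v\neq0$ to it
changes the left-hand sides by $(A_{j\leftarrow i}v)_j+o(|v|)$, which is nonzero
because $v\mapsto(A_{j\leftarrow i}v)_j$ is injective by (A2). Hence
$c(x')=c(x)$, that is, $\hat F\subseteq F$ near $x$. Both fibers have dimension
$d_s$, so their tangent spaces agree:
\begin{equation}\label{eq:tangent}
T_x\hat F=T_xF.
\end{equation}

Since $x$ was arbitrary, each of $c$ and $\hat c$ has derivative zero along the
fibers of the other. If the fibers are connected, it follows that $\hat c=h(c)$
and $c=k(\hat c)$ for some maps $h$ and $k$, which are then inverse to each other.
The map $h$ is smooth because locally $h(a)=\hat c(g_i(a,s_0))$ with $s_0$ fixed,
and the same applies to $k$. For arbitrary open supports, the first relation holds
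on a box around $x$ in the coordinates $(c,s)$, the second on a box in the
coordinates $(\hat c,\hat s)$, and both on the intersection. \qed
\end{proof}

Theorem~1 is now proved, and nothing below is needed for it.

\subsection{Directly Shared Coordinates}\label{app:coordinates}

The proof above allows any maps $g_{j\leftarrow i}$ for which $u_j$ is a function
of $x^{(j)}$. The generative model of~\cite{li2026}, taken literally, has more
structure. Each shared block is a sublist of one pool of factors, so after
reordering coordinates,
\begin{equation}\label{eq:coordinates}
g_{j\leftarrow i}(c,u_j)=g_j(c_{S_j},u_j)
\qquad\text{for some }S_j\subseteq[d_c].
\end{equation}
Moreover, the private block is independent, so the range of $(c,s,u_j)$ is the
product of the ranges of $s$ and $(c,u_j)$. If both models have this structure,
the partners display the shared block explicitly.

\begin{statementbox}{Theorem 2 (Directly Shared Coordinates)}
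In Theorem~1, suppose that both models have the form~\eqref{eq:coordinates}, have
such product ranges, and satisfy (A1) for every modality. Then $\hat c=h(c)$ on
all of $\X$ for a diffeomorphism $h$, whether or not the fibers are connected.
\end{statementbox}

\begin{proof}
The columns of $A_{j\leftarrow i}$ outside $S_j$ vanish, so (A2) forces
$\bigcup_jS_j=[d_c]$. Put $\hat S=\bigcup_j\hat S_j$. Given partners $(y_j)_j$ of
$x$, we can read $c(x)$ from the vectors $g_j^{-1}(y_j)$, and
$\hat c_{\hat S}(x)$ from the vectors $\hat g_j^{-1}(y_j)$.

Small changes of $\hat s$ and of the entries of $\hat c$ outside $\hat S$ preserve
these partners, so they stay in one true fiber. Thus
$d_s+d_c-|\hat S|\le d_s$, and $\hat S=[d_c]$.

Two points in the same fiber of either model have a common list of partners, hence
the same $c$ and the same $\hat c$. So $\hat c=h(c)$ and $c=k(\hat c)$, with $h$
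and $k$ smooth and mutually inverse as before. \qed
\end{proof}

\subsection{Discussions}\label{app:discussion}

\paragraph{Q1: Which steps of the original proof are avoided?}
The proof in~\cite[Appendix~A.1]{li2026} differentiates a coupled identity through
$g_i^{-1}\circ\hat g_i$, argues separately that
$\partial u_j/\partial\hat s=0$, and combines the resulting matrix equations. Here
$y_j$ and $r_j(y_j)$ are constants from the start, and the
system~\eqref{eq:system} involves no estimated map. The original proof then uses a
block-triangular determinant and the inverse function theorem. This gives a local
inverse, and a further argument is needed for a global one, since a local
diffeomorphism need not be injective. Here the symmetry of~\eqref{eq:tangent}
gives $h$ and $h^{-1}$ at once.

\paragraph{Q2: What if the hypotheses hold only almost surely?}
Keep the common spaces $\X$ and $\X_j$ and the equal pairwise laws, but let the
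images of $g_{ij}$ and $\hat g_{ij}$ differ by a null set, and let (A2) fail on a
null set. Draw $(x,(y_j)_j)$ from the true model. Almost surely, (A2) holds there
and each $(x,y_j)$ lies in both images. The nearby estimated latents whose output
violates~\eqref{eq:pair} form an open set of probability zero, which is empty by
full support. So the proof gives~\eqref{eq:tangent} at $x$. Such points are dense,
so~\eqref{eq:tangent} holds everywhere by continuity, and Theorem~1 follows as
before.

\paragraph{Q3: Can the conventions of Section~3 be relaxed?}
The original proof uses the following three, the last two tacitly. None can be
dropped from the global statement of Theorem~1. In each example the target is
$x^{(1)}=(c,s)$ and there is one neighbor.
\begin{itemize}[topsep=2pt,itemsep=3pt]
\item \emph{Recovery of $u_j$ from $x^{(j)}$.} Let $c,s,n$ be independent standard
Gaussians, $u=n-c$ and $x^{(2)}=c+u$. Take
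$(\hat c,\hat s,\hat u)=(s,c,n-s)$, so that $x^{(2)}=\hat c+\hat u$. In both
models the target and joint maps are linear bijections and (A2) holds, but
$\hat c$ is independent of $c$.
\item \emph{Equal block dimensions.} Otherwise the estimated model can move a
coordinate of $s$ into $\hat c$ without changing the observations.
\item \emph{Connected fibers.} Let $c,u\in(0,1)$ and $s\in(0,1)\cup(2,3)$ be
independent and uniform, and let $x^{(2)}=(c,u)$. Take
$\hat c=c+\lfloor s\rfloor$, $\hat s=s-\lfloor s\rfloor$ and $\hat u=u$, so that
$x^{(2)}=(\hat c-\lfloor\hat c\rfloor,\hat u)$. Both $\hat g_1$ and $\hat g_{12}$
are diffeomorphisms on these supports, but $\hat c$ is a function of $c$ only
locally.
\end{itemize}

\end{document}
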